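# A Complexity Dichotomy for Log-Score Predictively Oriented Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictively oriented (PrO) posterior minimizes the loss of its own predictive distribution plus $\varepsilon$ times a $\phi$-divergence from the prior. For the logarithmic score and $\phi$ finite on $(0,\infty)$, we show that the cost of this problem is governed by the growth of the convex conjugate $\phi^*$.

First, we give an algorithm that samples only from distributions involving one observation at a time. For bounded likelihoods and doubling $\phi^*$, the number of draws does not depend on the model, the prior or the dimension. For every other $\phi$, no algorithm with this access can estimate the optimal value with a model-independent number of draws. For the power divergence of order $p>1$, $n$ observations and unit accuracy, the optimal number is $(n/\varepsilon)^{1/(p-1)}$, up to a factor $O(n^2\log n)$.

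Second, we classify running time in the conjugate Gaussian linear model with polynomially bounded data. For efficiently computable $\phi$, value estimation and approximate sampling take polynomial time if $\phi^*$ is finite and $\phi^*(s\log s)\le(\log s)^{O(1)}\phi^*(s)$. Under a nonuniform gap exponential time hypothesis, this condition is also necessary for value estimation, even at fixed $\varepsilon$.

In particular, $\chi^2$ regularization is tractable in this model, whereas Kullback–Leibler regularization is NP-hard under randomized reductions. For the latter, averaging the $n$ one-observation posteriors comes within $\log n$ of the optimum. No polynomial-time sampler comes within $(1-\delta)\log n$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Keywords.** Predictively oriented posteriors, conjugate duality, $\phi$-divergences, importance sampling, computational complexity.

## 1. Introduction

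A Bayesian posterior typically concentrates on one parameter value even when no single value explains the data. Predictively oriented (PrO) inference [14] avoids this by scoring the predictive distribution. Given likelihoods $f_1,\dots,f_n$ and a prior $\Pi$, it minimizes

$$
-\frac1n\sum_{i=1}^n\log\int f_i\,dQ+\varepsilon D_\phi(Q\|\Pi)
$$

over distributions $Q$ on the parameter space. The usual penalty is the Kullback–Leibler (KL) divergence.

The main obstacle to using PrO posteriors is computation. Available methods include mean-field Langevin dynamics [14], variational gradient descent [12], and Markov chain Monte Carlo for a particle approximation [15]. Their guarantees do not give polynomial running time. For example, the general bounds for mean-field Langevin dynamics deteriorate exponentially in $1/\varepsilon$ [3]. For the unpenalized problem, certified algorithms are known for one-dimensional Gaussian location mixtures [16].

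Javeed, Kouri, Portone and White [11] allow a general $\phi$-divergence and derive a dual problem in $n+1$ variables. They ask for algorithms that exploit this structure at scale. Their dual objective still integrates $\phi^*$ over the parameter space, and they evaluate the integral on a grid. This leaves a basic question open: when Bayesian computation is easy, is PrO computation easy too? We show that the answer depends on the divergence, and we locate the boundary.

Our first result is an algorithm (Theorem 4.2). It pools draws from distributions that each involve one observation and reweights them by solving a finite convex program. If the likelihoods are bounded and $\phi^*$ is doubling, a number of draws polynomial in $n$, $1/\varepsilon$ and the inverse accuracy suffices, uniformly over models. Theorem 5.2 shows unconditionally that doubling is necessary for any model-independent bound with this access. It also shows that our dependence on $\varepsilon$ is optimal for power divergences.

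Our second result concerns running time in the Gaussian linear model, where every Bayesian posterior is explicit. For efficiently computable $\phi$, a slight relaxation of doubling suffices for polynomial time. Under a nonuniform gap exponential time hypothesis, it is also necessary for estimating the optimal value (Theorem 5.5). Under the same hypothesis, either estimating the value or sampling takes time at least $\min\{\phi^*(N^c),\exp(N^c)\}^c$ on inputs of size $N$ (Theorem 5.4). These lower bounds hold at $\varepsilon=1$, so they are not caused by a vanishing penalty. The sampling bound holds even for independent data from a mixture of the model's own components.

Two examples make the classification concrete. For $\chi^2$ regularization, it suffices to have the prior and the Bayesian posterior given two copies of each single observation, with its normalizing constant. For KL regularization, Theorem 6.1 gives a sharp threshold of $\log n$ for the achievable optimization error, assuming only $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

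The closest earlier work is that of Celentano, Misiakiewicz and Montanari [2] on minimum-norm interpolation, which follows Bach [1]. They use concentration in the dual to show that $L^p$ penalties with $p>1$, and related penalties of polynomial growth, are tractable by sampling from the reference measure. They also prove that $p=1$ is NP-hard at inverse-polynomial accuracy. Their positive result needs sub-Gaussian and small-ball conditions on the features, which exclude likelihoods that are sharply concentrated relative to the prior. Entropy lies between their two cases and is not covered. We need no such conditions, and we obtain necessary and sufficient growth conditions together with lower bounds on the exponent.

Section 2 fixes notation and recalls the dual optimality conditions. Section 3 defines the computational tasks. Section 4 presents the algorithm, and Section 5 proves the lower bounds. Section 6 treats the examples, and Section 7 concludes.

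## 2. Background and notation

### 2.1. Model and divergence

Let $\Pi$ be a probability measure on a parameter space $\Theta$, and write $Qf=\int f\,dQ$. Throughout, the likelihoods $f_i(\theta)=p_\theta(X_i)$ are bounded and satisfy $\Pi f_i>0$. Densities are taken with respect to $\Pi$ unless stated otherwise.

Let $\phi:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, finite on $(0,\infty)$ and infinite on $(-\infty,0)$, with $\phi(1)=0$. Set $D_\phi(Q\|\Pi)=\Pi\phi(q)$ if $Q$ has density $q$, and $+\infty$ otherwise. For $\varepsilon\in(0,1]$, define

$$
\mathcal L(Q)=-\frac1n\sum_{i=1}^n\log Qf_i,\qquad
J(Q)=\mathcal L(Q)+\varepsilon D_\phi(Q\|\Pi),\qquad J^\star=\inf_QJ(Q).
$$

Multiplying each $f_i$ by a known positive constant only shifts $J$ by a known amount. With $\bar f=n^{-1}\sum_if_i$, Jensen's inequality gives

$$
\mathcal L(Q)\ge-\log Q\bar f. \tag{2.1}
$$

We write $\psi=\phi^*$, so that $\psi(s)=\sup_t\{st-\phi(t)\}$. This function is convex and nondecreasing, and

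$$
\psi(0)=0,\qquad \psi(s)\ge s,\qquad \psi(as)\le a\psi(s)\quad(0<a\le1). \tag{2.2}
$$

Unless stated otherwise, constants $c,C>0$ depend only on $\phi$ and may change from line to line.

### 2.2. Optimality conditions

**Proposition 2.1 (from [11]).** *Suppose $\psi$ is finite. Then $J$ has a minimizer $Q^\star$, and for some $b\in\mathbb R$ its density satisfies, $\Pi$-almost surely,*

$$
q^\star\in\partial\psi(h),\qquad h=u-b,\qquad u=\sum_{i=1}^na_if_i,\qquad a_i=\frac1{n\varepsilon\,Q^\star f_i}.
$$

*Proof.* Finiteness of $\psi$ makes $\phi$ superlinear, so sublevel sets of the divergence are weakly compact in $L^1(\Pi)$. The loss is bounded below and weakly lower semicontinuous, so a minimizer exists. The remaining claim is given by the practical stability and optimality corollaries of [11, Section 4], applied to the pair $(L^1,L^\infty)$ and the feasible density $1$. ∎

## 3. Problem formulation

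### 3.1. Computational tasks

As in [11], $Q$ is a *$\xi$-approximate solution* if $J(Q)\le J^\star+\xi$. For $\xi\in(0,1]$, we consider two tasks.

- **Value.** With probability at least $2/3$, return a number within $\xi$ of $J^\star$.
- **Sampling.** Return a random parameter whose law is within $\xi$ in total variation of some $\xi$-approximate solution.

In particular, sampling from an exact PrO posterior to accuracy $\xi$ solves the second task.

### 3.2. Measures of cost

In the *query model*, the algorithm knows the law of each $f_i$ under $\Pi$. A query specifies an index $i$ and a probability density of the form $g\circ f_i$. It returns $(f_1(\theta),\dots,f_n(\theta))$ for a fresh draw $\theta$ from that density. Queries can therefore sample the prior, or any tempered Bayesian posterior given one observation.

In the *Gaussian linear model*,

$$
\Pi=\mathcal N(0,I_d),\qquad f_i(\theta)=\exp\{-\|y_i-A_i\theta\|^2/2\},
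$$

with rational response vectors $y_i$ and design matrices $A_i$. An instance has *size $N$* if $N$ bounds $n$, $1/\varepsilon$, $1/\xi$, all dimensions, and the magnitudes and bit lengths of all entries. Cost is time on a randomized Turing machine, and real outputs are reported to $N$ binary places. We call $\phi$ *efficiently computable* if $\phi(t)$ can be found to $j$ binary places in time polynomial in $j$ and the bit length of the rational $t>0$.

### 3.3. Growth conditions and hardness assumption

We call $\psi$ *doubling* if it is finite and $\psi(2s)\le C\psi(s)$ for $s\ge1$. Equivalently, $\psi$ is finite and there is $\kappa<\infty$ with

$$
\psi(ts)\le Ct^\kappa\psi(s),\qquad s,t\ge1. \tag{3.1}
$$

We call $\psi$ *nearly doubling* if it is finite and there is $k<\infty$ with

$$
\psi(s\log s)\le(\log s)^k\psi(s)\qquad\text{for all large }s. \tag{3.2}
$$

Doubling implies nearly doubling. Under (3.2), iterate $s\mapsto s\log s$ until $ts$ is reached. The last step overshoots by a factor at most $\log(ts)$, so

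$$
\psi(ts)\le C\{t\log(ets)\}^k\psi(s),\qquad s,t\ge1, \tag{3.3}
$$

where the constant accounts for small $s$.

For $\omega\in(0,1)$ and an integer $\Delta$, let $\mathrm{Gap}(\omega,\Delta)$ be the following problem. The input is a 3-CNF formula with $m$ clauses, each on three distinct variables, in which every variable occurs at most $\Delta$ times. One must distinguish satisfiable formulas from *far* formulas, for which every assignment violates at least $\omega m$ clauses. By the PCP theorem, this is NP-hard for some $\omega$ and $\Delta=5$ [6].

**Assumption 3.1 (Gap exponential time hypothesis).** There are $\omega$, $\Delta$ and $c_0>0$ such that, for all large $m$, every Boolean circuit solving $\mathrm{Gap}(\omega,\Delta)$ on $m$ clauses has size at least $2^{c_0m}$.

This is the hypothesis of Dinur [4] and Manurangsi and Raghavendra [13], strengthened to circuits and to all large input lengths. The strengthening lets us treat arbitrarily irregular $\phi$. It is used only where explicitly invoked.

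## 4. Algorithm

In this section $\psi$ is finite. We first use duality to bound the unknown PrO density by a mixture of one-observation densities. We then sample from that mixture.

### 4.1. An envelope for the posterior

Define $\tau_i>0$ by $\Pi\psi(e\tau_if_i)=1$, and put

$$
\Gamma=\max_i\frac{\sup f_i}{\Pi f_i},\qquad M(t)=\sup_{1\le s\le\Gamma}\frac{\psi(ts)}{\psi(s)}.
$$

By (2.2), $e\tau_if_i\le\Gamma$. Choose probability densities $g_i$ and $\Lambda\ge1$ such that

$$
\psi(\tau_if_i)\le\Lambda(1+g_i),\qquad i=1,\dots,n. \tag{4.1}
$$

The choice $g_i=\psi(e\tau_if_i)$, $\Lambda=1$ is always valid. Our proposal is the defensive mixture [10]

$$
r=\frac12+\frac1{2n}\sum_{i=1}^ng_i.
$$

**Proposition 4.1 (Envelope).** *There is $C_0$, depending only on $\phi$, such that each of the $n+4$ functions*

$$
1,\qquad q^\star,\qquad \varepsilon\phi(q^\star),\qquad \varepsilon\psi(h),\qquad f_iq^\star/Q^\star f_i\quad(1\le i\le n),
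$$

*denoted by $F$, satisfies $\Pi|F|\le C_0$ and $|F|\le Sr$ almost surely, where*

$$
S=C_0\Lambda\,n\varepsilon\,M(C_0n/\varepsilon).
$$

*Proof.* Put $\lambda=1/\varepsilon$, so that $Q^\star u=\lambda$. We first bound $b$, using $h\in\partial\phi(q^\star)$.

On $\{q^\star\ge1/2\}$, the subgradient inequality at $1/4$ gives $h\ge-4\phi(1/4)$. This set has $Q^\star$-probability at least $1/2$, so $b\le2\lambda+4\phi(1/4)$. On the nonnull set $\{q^\star\le1\}$, the subgradient inequality at $2$ gives $-b\le h\le\phi(2)$. Hence $\max(|b|,\lambda)\le B:=C\lambda$.

Next we bound the $a_i$. The identity $\phi(q^\star)+\psi(h)=hq^\star$ and (2.2) give

$$
\Pi u-b\le\Pi\psi(h)\le\lambda-b,\qquad \psi(h)\ge-B.
$$

Thus $\Pi u\le\lambda$ and $\Pi\psi(h_+)\le3B$. Since $a_if_i\le h_++B$, convexity yields

$$
\Pi\psi\Big(\frac{a_if_i}{2B}\Big)\le\frac{\Pi\psi(h_+)}{2B}+\frac{\psi(1)}2\le C.
$$

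By (2.2) and the definition of $\tau_i$, it follows that $a_i\le C\lambda\tau_i$.

Let $v=\max\{1,n^{-1}\sum_i\tau_if_i\}\in[1,\Gamma]$. Then $h\le B+u\le x:=Cn\lambda v$. Monotonicity of subgradients gives $xq^\star\le\psi(2x)-\psi(x)\le\psi(2x)$, and also $x\le\psi(2x)$. By convexity and (4.1), $\psi(v)\le\psi(1)+2\Lambda r\le C\Lambda r$. Therefore

$$
W:=\varepsilon(B+u)(1+q^\star)\le2\varepsilon\psi(2x)\le C\Lambda\varepsilon M(Cn\lambda)\,r,
$$

while $\Pi W\le\varepsilon(2B+2\lambda)\le C$.

The first four functions are bounded in absolute value by $W$. For $\varepsilon\phi(q^\star)$ and $\varepsilon\psi(h)$, this follows from the identity above and $\psi(h)\ge-B$. Each remaining function equals $n\varepsilon a_if_iq^\star\le nW$ and has integral one. ∎

### 4.2. Sampling and reweighting

The algorithm has parameters $K\in\mathbb N$ and $\delta\in(0,1/8]$.

1. Draw $\theta_1,\dots,\theta_K$ independently from $r\,d\Pi$. Let $\Pi_K$ give weight $1/\{Kr(\theta_k)\}$ to the $k$th draw.
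2. Over $z\in[\delta,\infty)^K$ with $\Pi_Kz=1$, find $\hat z$ that minimizes, to within $\delta$,
$$
J_K(z)=-\frac1n\sum_{i=1}^n\log\Pi_K(f_iz)+\varepsilon\Pi_K\phi(z).
$$
3. Report the value $J_K(\hat z)$. Return $\theta_k$ with probability $\hat z_k/\{Kr(\theta_k)\}$.

Since $\Pi_K1\le2$, a constant vector is always feasible in step 2.

**Theorem 4.2 (Upper bound).** *Suppose $\psi$ is finite and (4.1) holds. There is $C$, depending only on $\phi$, such that the algorithm solves both tasks with $\delta=\xi/C$ and*

$$
K\ge CS\,\delta^{-2}\log(2n/\delta).
$$

*In particular, under (3.1), a number of draws of order*

$$
\Lambda\,n^2\,(n/\varepsilon)^{\kappa-1}\,\xi^{-2}\log(2n/\xi)
$$

*suffices for every model with bounded likelihoods.*

*Proof.* For each $F$ in Proposition 4.1, the variable $F(\theta_k)/r(\theta_k)$ has mean $\Pi F$, absolute value at most $S$, and second moment at most $C_0S$. Let $E$ be the event that $|\Pi_KF-\Pi F|\le\delta$ for all these $F$. By Bernstein's inequality, $\mathbb P(E)\ge1-\delta$.

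*Value.* On $E$, set

$$
z_k=(1-4\delta)q^\star(\theta_k)+4\delta t,\qquad
t=\frac{1-(1-4\delta)\Pi_Kq^\star}{4\delta\,\Pi_K1}\in[1/2,2].
$$

This vector is feasible, and convexity of $\phi$ gives $J_K(z)\le J^\star+C\delta$.

Conversely, let $z$ be any feasible vector. Apply $-\log x\ge1-x$ to $x=\Pi_K(f_iz)/Q^\star f_i$, and use $\phi(z)\ge hz-\psi(h)$. This gives

$$
J_K(z)\ge\mathcal L(Q^\star)+1-\varepsilon b-\varepsilon\Pi_K\psi(h)
=J^\star-\varepsilon(\Pi_K-\Pi)\psi(h).
$$

Hence $|J_K(\hat z)-J^\star|\le C\delta$ on $E$.

*Sampling.* We average over the draws, a device familiar from importance-weighted variational inference [5]. Let $\tilde z=\hat z$ on $E$ and $\tilde z\equiv1/2$ otherwise. Define

$$
q_0(\theta)=\frac1K\sum_{k=1}^K\mathbb E[\tilde z_k\mid\theta_k=\theta].
$$

For every measurable $F\ge0$, we have $\Pi(Fq_0)=\mathbb E\,\Pi_K(F\tilde z)$. In particular, $\Pi q_0\in[1-\delta,1]$. So $\bar q=(1-t')q_0+2t'$ is the density of a probability measure $\bar Q$ for some $t'\in[0,\delta]$. By Jensen's inequality,

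$$
\Pi\phi(\bar q)\le\mathbb E\,\Pi_K\phi(\tilde z)+\delta\phi(2)\le\mathbb E[\Pi_K\phi(\hat z)\mid E]+C\delta.
$$

Also, $\bar Qf_i\ge(1-\delta)^2\,\mathbb E[\Pi_K(f_i\hat z)\mid E]$. Applying Jensen's inequality to the logarithm now gives

$$
J(\bar Q)\le\mathbb E[J_K(\hat z)\mid E]+C\delta\le J^\star+C\delta.
$$

Both $\bar Q$ and the law of the output dominate the measure $(1-\delta)\mathbb P(\text{output}\in\cdot\,,E)$. That measure has mass at least $1-2\delta$, so their total variation distance is at most $2\delta$. ∎

**Remark 4.3 (Inexact evaluation).** Relative errors of order $\delta$ in $r(\theta_k)$ and $f_i(\theta_k)$ affect only the constants. On $E$, a vector feasible for either the exact or the perturbed program becomes feasible for the other after mixing it, with weight $O(\delta)$, with a constant in $[1/2,2]$. This raises the objective by at most $C\delta\{1+\varepsilon\Pi_K\phi(z)\}$ and changes the output law by $O(\delta)$. The penalty of a near-minimizer is at most $C$, as one sees by comparing it with its average with the feasible constant vector.

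### 4.3. Log-concave models

In log-concave models, tempered Bayesian posteriors satisfy (4.1).

**Lemma 4.4 (Tempering).** *Suppose $\Pi$ has a log-concave Lebesgue density on $\mathbb R^d$, and each $f_i$ is positive and log-concave. Let $L\ge1$ be an integer with $\psi(\Gamma)\le e^L$. Then (4.1) holds with $\Lambda=\max\{9L^4,\psi(1)\}$ and*

$$
g_i=\frac1{L^2}\sum_{j=1}^{L^2}\frac{f_i^{j/L}}{\Pi f_i^{j/L}}.
$$

*Proof.* Drop the index $i$, and put $w=\log(e\tau f)\le L$. By Prékopa's theorem [17], $H(v)=\log\Pi(w\ge v)$ is concave. It tends to zero as $v\to-\infty$.

It suffices to consider $\theta$ with $\tau f(\theta)>1$. Put $v_0=w(\theta)-1$ and $y=\log\psi(e^{v_0})\in(0,L]$. Markov's inequality gives $H(v_0)\le-y$. Hence a line through $(v_0,-y)$, with slope $-\beta_0\in[-\infty,0)$, lies above the graph of $H$. With $\beta=\min(\beta_0,L)$, we obtain

$$
H(v)\le-y-\beta\{v-w(\theta)\}\qquad\text{for all }v.
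$$

When $\beta_0>L$, this uses the line for $v>v_0$ and $H\le0$ for $v\le v_0$.

Thus $Z=\{f/f(\theta)\}^\beta$ satisfies $\Pi(Z\ge z)\le e^{-y}/z$ and $Z\le e^{L^2}$. Integrating gives

$$
\Pi Z\le e^{-y}(1+y+L^2)\le3L^2e^{-y}.
$$

Rounding $\beta$ up to a multiple of $1/L$ increases $Z$ by a factor at most $e$. Therefore $g(\theta)\ge e^y/(9L^4)$, which is the claim. ∎

**Corollary 4.5 (Polynomial time).** *If $\phi$ is efficiently computable and $\psi$ is nearly doubling, both tasks can be solved in the Gaussian linear model in time polynomial in $N$.*

*Proof.* Jensen's inequality gives $\Pi f_i\ge e^{-N^4}$, so $\Gamma\le e^{N^4}$. By (3.3), we can take $L=O(N^4)$, and then $\Lambda$, $S$ and $K$ are polynomial in $N$.

Each tempered posterior is Gaussian, with explicit parameters and normalizing constant. By Remark 4.3, polynomially many digits suffice. In step 2, the feasible polytope contains a relative ball of radius $1/4$. Outside an exponentially unlikely event, its diameter and the objective are bounded by $\exp(N^{O(1)})$. The ellipsoid method [9, Section 4.3] therefore solves this step in polynomial time. ∎

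## 5. Lower bounds

The lower bounds rest on one observation. At fixed $\varepsilon$, using a region of prior probability $1/\psi(s)$ costs about $\log s$ in the PrO objective.

**Lemma 5.1 (Cost of a rare region).**

(a) *If $s\ge\max\{1,\phi(2)\}$ and $Q'$ has density $q'\le R<\psi(s)$, then*
$$J^\star\le\mathcal L(Q')+\log s+C_\phi,\qquad C_\phi=2+\phi(1/2).$$

(b) *If $s>0$, $0\le f\le1$ and $\psi(s)\Pi f\le1$, then every $Q$ satisfies*
$$-\log Qf+\varepsilon D_\phi(Q\|\Pi)\ge\log(\varepsilon s).$$

*Proof.* (a) Choose $x$ with $sx-\phi(x)>R$. Then $sx\ge R$ and $\phi(x)\le sx$. Both inequalities persist if $x$ is replaced by $\max(x,2)$. Convexity then gives $\phi(1+v)\le2sv$ for $0\le v\le x/2$.

Put $t=1/(2s)$ and $q=1-t+tq'$. Since $tq'\le x/2$,

$$
\phi(q)\le\phi(1/2)+\phi(1+tq')\le\phi(1/2)+q'.
$$

The loss of $q$ is at most $\mathcal L(Q')+\log(2s)$, which proves (a).

(b) Write $D=D_\phi(Q\|\Pi)$. Integrating $sfq\le\phi(q)+f\psi(s)$ gives $sQf\le1+D$. Now use $\log\{\varepsilon(1+D)\}\le\varepsilon D$. ∎

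### 5.1. Number of queries

**Theorem 5.2 (Query dichotomy).** *Consider the value task in the query model, over all models with bounded likelihoods.*

1. *If $\psi$ is doubling, a number of queries polynomial in $n$, $1/\varepsilon$ and $1/\xi$ suffices.*
2. *Otherwise, there is $n$ for which no finite number of queries suffices, even with $\varepsilon=\xi=1$.*
3. *If $\phi(t)\le Ct^p$ for $t\ge1$, where $p>1$, then at least $c(n/\varepsilon)^{1/(p-1)}$ queries are needed for $\xi=1$ and $n\ge C$.*

*Proof.* Part 1 is Theorem 4.2 with $g_i=\psi(e\tau_if_i)$.

For the other parts, let $f_i$ be the indicator of a set $G_i$ of prior probability $\pi\le1/n$. In model 0, the sets are disjoint. In model 1, they share a common part $G$ of probability $\pi/R$, where $R\ge1$, and are otherwise disjoint. Each $f_i$ has the same law in both models.

Conditional on $G_i$, the answers to a query in the two models differ by $1/R$ in total variation. Conditional on its complement, they differ by $(n-1)\pi/\{R(1-\pi)\}\le1/R$. So $R/3$ queries are needed whenever the optimal values $J_0^\star$ and $J_1^\star$ differ by more than $2$.

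For part 2, first suppose $\psi$ is finite. For large $s$, take

$$
\pi=\frac1{n\psi(s)},\qquad R=\frac{\psi(2s)}{2n\psi(s)}.
$$

By (2.1) and Lemma 5.1(b), $J_0^\star\ge\log(ns)$. By Lemma 5.1(a) with $Q'=\Pi(\cdot\mid G)$, $J_1^\star\le\log(2s)+C_\phi$. Fix $n>2e^{C_\phi+2}$. Since $\psi$ is not doubling, $R$ is unbounded as $s$ varies.

If instead $\psi(s)=\infty$ for some large $s$, take $\pi=1/n$. Then $J_0^\star\ge\log n$, whereas $J_1^\star\le\log s+C_\phi$ for every $R$.

For part 3, take $\pi=1/n$, so that $J_0^\star\ge\log n$. In model 1, put weight $e^4/n$ on $\Pi(\cdot\mid G)$ and the rest on $\Pi$. The loss is at most $\log n-4$, and the divergence is at most $C(1+R^{p-1})/n$. For $R=c(n/\varepsilon)^{1/(p-1)}$ and large $n$, this gives $J_1^\star\le\log n-3$. ∎

### 5.2. Running time

We next hide such a region in a Gaussian linear model whose data are fully visible. The proof of the following proposition is in Appendix A.

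**Proposition 5.3 (Reduction).** *For each $(\omega,\Delta)$, there are $\gamma\in(0,1/100)$ and $C_1<\infty$ with the following property. Let $n$ be large, put $\ell=\lfloor(\log n)/100\rfloor$, and suppose*

$$
6\Delta\ell/\omega\le m\le e^\ell. \tag{5.1}
$$

*From an $m$-clause instance of $\mathrm{Gap}(\omega,\Delta)$, one can generate $n$ observations for the Gaussian linear model in time $n^{O(1)}$. After multiplication by known constants, their likelihoods are bounded by $e^{21\ell}$ and are $e^{21\ell}$-Lipschitz. With probability at least $0.98$, the data have size $n$ and:*

1. *if the formula is satisfiable, some $Q'$ with density at most $e^{C_1m}$ has $\mathcal L(Q')\le\gamma\ell$;*
2. *if the formula is far, then $\sup_\theta\bar f(\theta)\le e^{-4\gamma\ell}$.*

*In the satisfiable case, the observations are, before rounding, independent draws from one mixture of the model's components, with random design.*

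**Theorem 5.4 (Running time).** *Fix any schedule $\varepsilon_n\in[1/n,1]$. Suppose an algorithm for the Gaussian linear model solves the value task with $\xi=1$, or the sampling task with $\xi=1/n$. Let $\mathsf T(N)\ge N$ bound its running time.*

1. *Under Assumption 3.1, for all large $N$,*
$$
\mathsf T(N)\ge\min\{\psi(N^c),\exp(N^c)\}^c,
$$
*where $c>0$ depends only on the constants in that assumption.*
2. *If $\psi(s)\ge\exp(s^a)$ for some $a>0$ and all large $s$, then $\mathsf T$ is not polynomial unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*For sampling, both conclusions hold even if the algorithm need only succeed, with probability $0.9$ over the data, on rounded independent observations from a mixture of the model's components.*

*Proof.* Suppose (5.1) holds and

$$
e^{C_1m}<\psi(e^{\gamma\ell}). \tag{5.2}
$$

For a satisfiable formula, Lemma 5.1(a) gives $J^\star\le2\gamma\ell+C_\phi$. For a far formula, (2.1) gives $J^\star\ge4\gamma\ell$. So the value task decides the gap problem.

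For sampling, suppose the formula is satisfiable. By (2.1), every $1/n$-approximate solution $Q$ has $Q\bar f\ge e^{-3\gamma\ell}$. Since $\bar f\le e^{21\ell}$,

$$
Q(\bar f>2e^{-4\gamma\ell})\ge e^{-22\ell}\ge2/n.
$$

Thus $10n$ runs of the sampler find such a parameter with high probability. For a far formula, none exists, whatever the sampler does. The factor $2$ and the Lipschitz bound make this test insensitive to rounding. Correctness of the sampler was used only in the satisfiable case, which proves the last sentence of the theorem.

For part 1, take $n=N$, and let $m$ be the largest integer satisfying $m\le e^\ell$ and (5.2). If (5.1) holds, amplifying the success probability and fixing the random bits gives a circuit of size $\mathsf T(N)^{O(1)}$. Hence $\mathsf T(N)^{O(1)}\ge2^{c_0m}$. If (5.1) fails, then $m=O(\log N)$ and the same inequality is trivial. The choice of $m$ gives the stated bound.

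For part 2, assume $a\le1$. Given $m$, take $\ell=\lceil2\log m/(a\gamma)\rceil$ and $n=\lceil e^{100\ell}\rceil$. Then (5.1) and (5.2) hold for large $m$, and $n$ is polynomial in $m$. Apply this to an NP-hard gap problem. ∎

**Theorem 5.5 (Time dichotomy).** *Let $\phi$ be efficiently computable, and suppose Assumption 3.1 holds. In the Gaussian linear model, the following are equivalent.*

1. *The conjugate $\psi$ is nearly doubling.*
2. *Both tasks can be solved in polynomial time.*
3. *For some fixed $\varepsilon\in(0,1]$, the value task with $\xi=1$ can be solved in polynomial time.*

*Proof.* Corollary 4.5 shows that 1 implies 2, and 2 implies 3 trivially.

Assume 3. By Theorem 5.4, $\psi$ is finite and polynomially bounded. To obtain (3.2), we move the hard instance to an arbitrary large scale $s$. Set

$$
\ell=\lceil\gamma^{-1}\log\log s\rceil,\qquad n=\lceil e^{100\ell}\rceil,\qquad m=k_0\ell,
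$$

where $k_0$ is a large integer constant. Then (5.1) holds for large $s$.

Add a coordinate $\theta_0$. Append one response to every observation so that each likelihood is multiplied by $f_0(\theta_0)=\exp\{-(\alpha^2-\alpha\theta_0)^2/2\}$. Gaussian integration gives

$$
\Pi f_0=\frac{\exp\{-\alpha^4/(2+2\alpha^2)\}}{\sqrt{1+\alpha^2}},\qquad
\frac{\Pi f_0^2}{\Pi f_0}\ge\frac{e^{-1/4}}{\sqrt2}\ge\frac12.
$$

Choose $\alpha$ with $1/2\le\psi(s)\Pi f_0\le1$. Then $\alpha^2=O(\log s)$, and $\alpha$ can be taken rational with $O(\log n)$ bits. The enlarged instance therefore still has size $n$.

For a far formula, (2.1) and Lemma 5.1(b) give

$$
J^\star\ge4\gamma\ell+\log(\varepsilon s).
$$

For a satisfiable formula, take the product of $Q'$ and the distribution of $\theta_0$ with density $f_0/\Pi f_0$. Its loss is at most $\gamma\ell+\log2$, and its density is at most $2e^{C_1m}\psi(s)$. If this last quantity were smaller than $\psi(e^{\gamma\ell}s)$, Lemma 5.1(a) would give

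$$
J^\star\le2\gamma\ell+\log s+C.
$$

The algorithm would then yield a circuit for the gap problem of size $e^{C'\ell}$, with $C'$ independent of $k_0$. For large $k_0$, this contradicts Assumption 3.1. Hence, for some $k$ and all large $s$,

$$
\psi(s\log s)\le\psi(e^{\gamma\ell}s)\le2e^{C_1k_0\ell}\psi(s)\le(\log s)^k\psi(s).\qquad∎
$$

## 6. Examples

### 6.1. Power divergences

For $p>1$, let $\kappa=p/(p-1)$ and

$$
\phi(t)=\frac{t^p-pt+p-1}{p(p-1)},\qquad
\psi(s)=\frac{\{1+(p-1)s\}_+^\kappa-1}{p}.
$$

For $s\ge0$, we have $cs^\kappa\le\psi(s)\le C(1+s^\kappa)$. Hence $\tau_i^\kappa\Pi f_i^\kappa\le C$, and (4.1) holds in every model with

$$
g_i=f_i^\kappa/\Pi f_i^\kappa,\qquad\Lambda\le C.
$$

By Theorems 4.2 and 5.2, the query complexity at $\xi=1$ lies between $c(n/\varepsilon)^{\kappa-1}$ and $Cn^2(\log n)(n/\varepsilon)^{\kappa-1}$ for large $n$. For rational $p$ and under Assumption 3.1, the time complexity of either task in the Gaussian linear model is $N^{\Theta(\kappa)}$.

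The case $p=2$ is $\chi^2$ regularization. Here $g_i$ is the Bayesian posterior given two copies of $X_i$, and $O\{n^3\varepsilon^{-1}\xi^{-2}\log(2n/\xi)\}$ draws suffice. The parameter space may be infinite dimensional.

For $1<p\le2$, the algorithm also approximates the exact posterior. Indeed, $\phi''(t)\ge1/(1+t)$. Comparing a $\xi$-approximate density $q$ and $q^\star$ with their midpoint gives

$$
\frac\varepsilon8\,\Pi\frac{(q-q^\star)^2}{1+q+q^\star}\le\frac\xi2.
$$

By the Cauchy–Schwarz inequality, $\|q-q^\star\|_{L^1(\Pi)}^2\le12\xi/\varepsilon$.

### 6.2. KL regularization

For KL regularization, $\psi(s)=e^s-1$. For the Hellinger, reverse KL and total variation divergences, $\psi(s)=\infty$ for large $s$. Theorem 5.4 shows that all four are NP-hard under randomized reductions. We now determine how large an error is unavoidable.

There is a simple baseline. Write $J=n^{-1}\sum_iJ_i$, where $J_i(Q)=-\log Qf_i+\varepsilon D_\phi(Q\|\Pi)$. Let $Q_i$ minimize $J_i$, as is possible for KL, and put $\bar Q=n^{-1}\sum_iQ_i$. Since $\bar Qf_i\ge Q_if_i/n$ and the divergence is convex,

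$$
J(\bar Q)\le\log n+\frac1n\sum_iJ_i(Q_i)\le J^\star+\log n.
$$

This baseline never fits two observations jointly. In the worst case, no efficient sampler improves its leading constant.

**Theorem 6.1 (Approximation threshold).** *Suppose $\psi(s)\ge\exp(s^a)$ for some $a>0$ and all large $s$. Fix $\delta\in(0,1)$ and any schedule $\varepsilon_n\in[1/n,1]$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm for the Gaussian linear model always returns a parameter whose law is within $1/n$ in total variation of some $Q$ with*

$$
\mathcal L(Q)\le J^\star+(1-\delta)\log n.
$$

*Proof.* Put $\eta=\delta/4$. Feige and Kilian [7] proved that it is NP-hard, under randomized reductions, to distinguish $V$-vertex graphs with chromatic number at most $V^\eta$ from those with independence number at most $V^\eta$.

Orient the edges of such a graph, and fix an integer $\ell\ge7/(a\eta)$. The parameter has $\ell$ blocks, each with one coordinate per edge, so $d\le\ell V^2$. There is one observation for each of the $n=V^\ell$ tuples $(v_1,\dots,v_\ell)$. In block $j$, it observes the coordinates of the edges at $v_j$. The response is $+V$ on outgoing edges and $-V$ on incoming edges.

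Suppose the independence number is at most $V^\eta$. In any block, the vertices whose responses all agree strictly in sign with $\theta$ form an independent set. Every other vertex has a residual of magnitude at least $V$. Hence, for large $V$,

$$
\sup_\theta\bar f\le\big(V^{\eta-1}+e^{-V^2/2}\big)^\ell\le2^\ell n^{\eta-1}.
$$

Suppose instead that the chromatic number is at most $V^\eta$. For each $\ell$-tuple of color classes, some point of $\{\pm V\}^d$ exactly fits all observations with those colors. Condition the prior on a cube of half-width $1/d$ about each of these at most $n^\eta$ points, and let $Q'$ be the equal mixture. Then $\mathcal L(Q')\le\eta\log n+1/2$, and for large $V$ its density is at most $\exp(V^5)$. Lemma 5.1(a) with $s=V^{6/a}$ gives $J^\star\le2\eta\log n$.

In this second case, (2.1) shows that any $Q$ as in the statement has $Q\bar f\ge n^{2\eta-1}$. Since $\bar f\le1$, we get $Q(\bar f>2^{\ell+1}n^{\eta-1})\ge2/n$ for large $V$. Thus $10n$ runs of the algorithm distinguish the two cases. ∎

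The theorem places no condition on the divergence of $Q$, so it also covers particle approximations.

## 7. Conclusion

For the logarithmic score, the growth of $\phi^*$ controls the cost of PrO inference. Doubling characterizes when the optimal value can be found from a model-independent number of one-observation draws. Under Assumption 3.1, near doubling characterizes polynomial time in the Gaussian linear model among efficiently computable $\phi$. The customary KL penalty is on the hard side of both boundaries.

These results have two limitations. First, the lower bounds are worst-case statements and do not preclude fast algorithms for particular data distributions. Second, the upper bounds are polynomial in $1/\varepsilon$, and a power divergence may need a much smaller $\varepsilon$ than KL to reach the same predictive risk [11]. Tractable optimization therefore does not by itself give small excess risk.

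Two questions remain open. One is the remaining factor $n^2\log n$ in the query bounds. The other is the exact boundary for sampling alone when $\phi$ is irregular. We have shown that near doubling is sufficient and, under Assumption 3.1, that polynomial growth of $\phi^*$ is necessary.

## Appendix A. Proof of Proposition 5.3

The construction masks a satisfying assignment so that small parts of it can be simulated without knowing the assignment. The use of zero knowledge to prove hardness of covering problems is due to Feige and Kilian [7]. The clause encoding below is the protocol of Feige, Kilian and Naor [8].

**Encoding.** Give each variable $v$ two bits $a_v,b_v$. View a clause $\mathsf c$ as a function $\{0,1\}^3\to\{0,1\}$, and let $a_{\mathsf c},b_{\mathsf c}$ be the bits of its three variables. Give each clause its own strings $h,g\in\{0,1\}^3$, tables $U,V:\{0,1\}^3\to\{0,1\}$, and bit $w$. There are $d\le29m$ bits in total. Each clause has three tests.

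1. Read $(a_{\mathsf c},h,U,V)$. Accept if $V(x)=\mathsf c(a_{\mathsf c}\oplus h\oplus x)\oplus U(x)$ for all $x$.
2. Read $(b_{\mathsf c},h,U,g,w)$. Accept if $g=b_{\mathsf c}\oplus h$ and $w=U(g)$.
3. Read $(a_{\mathsf c},V,g,w)$. Accept if $V(g)\ne w$.

Each test reads at most $22$ bits and has exactly $2^{14}$ accepting patterns. If all three accept, then $\mathsf c(a_{\mathsf c}\oplus b_{\mathsf c})=1$. So for a far formula, every bit string fails some test in at least $\omega m$ clauses.

Given a satisfying assignment $x^\star$, define a random *honest string* as follows. Choose $a$ and all the pairs $(h,U)$ independently and uniformly. Put $b=a\oplus x^\star$, and define $V,g,w$ by the equations in tests 1 and 2.

For the honest string, the bits read by each test are uniform over its accepting patterns. This is immediate for tests 1 and 2. For test 3, the triple $(a_{\mathsf c},g,V)$ is uniform, and $w=V(g)\oplus1$. Moreover, clauses with disjoint variables have independent bits.

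**Observations.** Recode bits as signs, and fix constants

$$
\gamma=\omega/120,\qquad\eta=\omega/264,\qquad\rho=\gamma/10^4.
$$

Choose an integer $\mu\ge1$ with $2^{14}e^{-\eta\mu^2/4}\le\omega/12$.

To generate one observation, choose $\ell$ clauses in succession, each uniformly among those sharing no variable with the earlier ones. At most $3\Delta\ell\le\omega m/2$ clauses are ever excluded. For each chosen clause, select a test and an accepting pattern uniformly.

Let $I$ be the set of bits read, so that $|I|\le22\ell$, and let $\chi\in\{\pm1\}^I$ be the combined pattern. The design selects the coordinates $I$. The response is $y=\mu\chi+Z$, where $Z$ is standard normal. Rescale the likelihood to

$$
f(\theta)=2^{14\ell}\exp\Big\{-\tfrac12\|y-\theta_I\|^2+\tfrac12\min(\|Z\|^2,|I|)\Big\}.
$$

This function is bounded by $e^{21\ell}$ and is $e^{21\ell}$-Lipschitz in $y-\theta_I$. Generate $n$ such observations independently.

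**Satisfiable formulas.** Let $Q_0$ be the law of $\mu$ times the honest string. Given the chosen tests, the law of $\theta_I$ under $Q_0$ is exactly that of $\mu\chi$. The observations therefore follow the mixture with mixing distribution $Q_0$.

Form $Q'$ by replacing each atom of $Q_0$ with the prior conditioned on the cube of half-width $\rho$ about it. Since $\mu$ and $\rho$ are constants, each cube has prior probability at least $e^{-C_1m}$. So $Q'$ has density at most $e^{C_1m}$.

The atoms matching $\chi$ have total mass $2^{-14\ell}$. On their cubes, $\|y-\theta_I\|\le\|Z\|+\rho\sqrt{|I|}$. Hence

$$
-\log Q'f\le\zeta:=\tfrac12(\|Z\|^2-|I|)_++\rho\|Z\|\sqrt{|I|}+\tfrac12\rho^2|I|.
$$

For large $\ell$, we have $\mathbb E\zeta\le4\sqrt\ell+33\rho\ell\le\gamma\ell/200$. By Markov's inequality, $\mathcal L(Q')\le\gamma\ell/2$ with probability at least $0.99$.

**Far formulas.** Fix $\theta$, and regard its signs as a bit string, with zero counted as positive. We use

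$$
\min(\|Z\|^2,|I|)\le(1-\eta)\|Z\|^2+22\eta\ell.
$$

For one coordinate, put $v=\theta_j-\mu\chi_j$. Then

$$
\mathbb E\exp\Big\{-\tfrac12(Z_j-v)^2+\tfrac{1-\eta}2Z_j^2\Big\}
=\frac{e^{-\eta v^2/(2+2\eta)}}{\sqrt{1+\eta}}\le e^{-\eta v^2/4}.
$$

This is always at most one. It is at most $e^{-\eta\mu^2/4}$ when the sign of $\theta_j$ differs from $\chi_j$.

Given the earlier choices, the next test rejects the signs of $\theta$ with probability at least $\omega/6$. The next pattern therefore matches those signs with probability at most $2^{-14}(1-\omega/6)$. Since the chosen tests read disjoint bits, successive conditioning gives

$$
\mathbb Ef(\theta)\le e^{11\eta\ell}\Big(1-\frac\omega6+2^{14}e^{-\eta\mu^2/4}\Big)^\ell\le e^{-\omega\ell/24}=e^{-5\gamma\ell}.
$$

With probability tending to one, all response coordinates lie in $[-n,n]$. Clipping $\theta$ to $[-n,n]^d$ then cannot decrease any likelihood. This cube has a $1/n$-net of cardinality $\exp\{O(d\log n)\}$. By Hoeffding's inequality and the Lipschitz bound, with probability at least $0.99$,

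$$
\sup_\theta\bar f(\theta)\le e^{-5\gamma\ell}+O\Big(e^{21\ell}\sqrt{\frac{d\log n}{n}}\Big)\le\tfrac12e^{-4\gamma\ell}.
$$

The last step uses $d\le29e^\ell$ and $\ell=\lfloor(\log n)/100\rfloor$, with $n$ large.

**Rounding.** Generate the responses and the logarithms of the rescaling constants to $\lfloor n/2\rfloor$ binary places. This takes polynomial time, with an exponentially small failure probability. It changes both bounds above by an exponentially small amount, which the factors $1/2$ absorb. The resulting data have size $n$ with probability tending to one. ∎
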